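\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Prob}{P}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\numberwithin{equation}{section}

\begin{document}
\title{The Sample Size Needed for Intermediate Principal Components of a Spiked Correlation Matrix}
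\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}{\small
Principal components of variables with different units are usually computed from the sample correlation matrix. Hauser, Lember, Matzinger and Kangro modelled the spectrum in such applications by $m$ nearly equally spaced eigenvalues of order $p/m$, a few larger ones, and a floor of order one. Known bounds for this spectrum point to a sample size of about $m^2$. We determine how far this can be lowered for Gaussian data with arbitrary unknown variances, when $m\geq\log p$ is known and $p\gg m^2\log m$. If the floor is flat and the loadings are nondegenerate, the optimal sample size for a fixed small accuracy has order $m+m^4/p$, up to a factor $\log^2m$ in the second term. It is attained in polynomial time, while the sample correlation matrix can still fail with a small multiple of $m^2$ samples. If the floor may vary by order $m^{-2}$, every estimator needs order $m^2$ samples.}
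\end{abstract}

\section{Introduction}

Let the rows of an $n\times p$ data matrix $X$ be independent $\mathrm N(0,\Sigma)$ vectors, and write
\[
\Sigma=SRS,
\]
where $S=\Diag(s_1,\dots,s_p)$ holds the unknown standard deviations and $R$ is the correlation matrix. When the variables have unrelated scales, the structure of the population is sought in the eigenvectors $\mu_1,\dots,\mu_p$ of $R$, ordered by decreasing eigenvalues $\lambda_1\geq\dots\geq\lambda_p$. The standard estimator of $\mu_i$, which we call {\em correlation PCA}, is the $i$-th eigenvector of the sample correlation matrix. We ask how many samples are needed to estimate $\mu_i$ by any method.

Hauser, Lember, Matzinger \& Kangro \cite{hlmk} bounded the sample size for an individual eigenvector of $X^\T X/n$. Their main application \cite[Example 1.1]{hlmk} is motivated by correlation matrices. The spectrum has trace $p$ and consists of a bounded number of eigenvalues of order $p$, about $m=p^{1-\beta}$ nearly equally spaced eigenvalues of order $p^\beta$, and a floor of order one. For $\beta>1/2$ they find that order $\max(p,m^2\log p)=p$ samples suffice for an intermediate component.

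The results of Jirak \& Wahl \cite{jw} and Wahl \cite{wahl1} dispense with the requirement $n\geq p$, and the latter leaves order $m^2\log m$. Wahl's lower bound \cite[Theorem 1]{wahl2} shows that order $m^2$ is necessary over the set of all covariance matrices with this spectrum. For a fixed number of spikes, Morales-Jimenez, Johnstone, McKay \& Yang \cite{mjmy} found that sample correlation and sample covariance eigenvectors behave alike to first order. All this suggests that only a logarithm remains to be gained.

However, the lower bound is proved by rotating $R$, and a rotated correlation matrix is in general not a correlation matrix. We show that this leaves room for a polynomial gain, and we determine its size.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\diag(A)$ for the vector of diagonal entries of $A$. Fix $K\geq1$ and $i\leq m$. Let $\cC_i(\tau)$ be the set of correlation matrices of the form
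\begin{equation}\label{model}
R=LL^\T+\sigma^2I+\Theta,\qquad \|\Theta\|\leq\tau,
\end{equation}
where $L$ is $p\times m$ with $L^\T L=B=\Diag(b_1,\dots,b_m)$, $b_1\geq\dots\geq b_m$, and
\begin{align}
&\sigma^2\geq 1/K,\qquad b_m\geq p/(Km),\label{A1}\\
&|b_j-b_i|\geq |j-i|\,b_i/(Km)\qquad(j\leq m),\label{A2}\\
&\|\diag(LHL^\T)\|\geq \|LH\|_F/(K\sqrt m)\qquad\text{for all symmetric }H.\label{A3}
\end{align}
For $\tau=0$ the floor is flat, and \eqref{model} is the usual spiked model imposed on $R$. Conditions \eqref{A1} and \eqref{A2} describe the spectrum above and allow eigenvalues of order $p$. Condition \eqref{A3} says that the rows of $L$ point in enough directions to determine a quadratic form.

An estimator $\hat\mu$ of $\mu_i$ is called {\em $q$-accurate at $R$} if
\[
\Prob[\sin\angle(\hat\mu,\mu_i)\leq q]\geq0.9\qquad\text{for every }S.
\]
Our results are the following.

\begin{theorem}\label{upper}
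There are a constant $C_0=C_0(K)$ and a randomized polynomial time estimator, depending only on $X$, $m$ and $i$, with the following property. Let $q\in(0,1)$, $m\geq\log p$, $p\geq C_0m^2(\log m+1/q)$ and $\tau\leq q/(C_0m^2)$. If
\begin{equation}\label{size}
n\geq C_0\left(\frac{m}{q^2}+\frac{m^4}{p}\left(\frac1{q^2}+\frac{\log^2m}{q}\right)\right),
\end{equation}
then the estimator is $q$-accurate at every $R\in\cC_i(\tau)$.
\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ such that the following hold whenever $K,m\geq C$, $0<q\leq c$, and $p\geq128m^2$ is a multiple of $4$.
\begin{enumerate}
\item[(a)] Let $2\leq i<m$. An estimator that is $q$-accurate throughout $\cC_i(0)$ needs
\[
n\geq \frac{c}{q^2}\left(m+\frac{m^4}{p}\right).
\]
\item[(b)] Let $2\leq i<m$ and $\tau\geq q/m^2$. An estimator that is $q$-accurate throughout $\cC_i(\tau)$ needs $n\geq cm^2/q^2$.
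\item[(c)] Let $m\geq\log p$. There is an explicit $R\in\bigcap_{i=2}^m\cC_i(0)$ such that, whenever $Cm\leq n\leq cm^2/q^2$, correlation PCA fails to be $q$-accurate at $R$ for at least $m/3$ of the indices $i\in\{2,\dots,m\}$.
\end{enumerate}
\end{theorem}

Where both theorems apply, \eqref{size} and part (a) agree up to a constant factor if $p\geq m^3\log^2m$ or $q\leq1/\log^2m$. Otherwise they differ by at most $\log^2m$, a gap that we have not closed. The matrices used for (a) have $S=I$ and a common spectrum, so the bound persists if the variances and eigenvalues are revealed. Flatness of the floor is a strong assumption, and part (b) shows that the tolerance $q/m^2$ in Theorem \ref{upper} has the best possible order.

\begin{example}
Let $m=\lceil p^{1-\beta}\rceil$ with $1/2<\beta<1$, and fix a small $q$. For an intermediate index $i$, the optimal sample size over $\cC_i(0)$ has order
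\[
\begin{cases}
p^{3-4\beta}\ \text{ up to a factor }\log^2p,& 1/2<\beta\leq2/3,\\
p^{1-\beta},& 2/3<\beta<1.
\end{cases}
\]
Correlation PCA can still fail at $n=cp^{2-2\beta}$. For $\beta=3/4$, the bound of \cite{hlmk} asks for order $p$ samples, correlation PCA can fail with order $p^{1/2}$, and order $p^{1/4}$ is necessary and sufficient. In the whole range $\beta>2/3$ a bounded number of samples per factor is enough, although neighbouring eigenvalues differ by a fraction of order $1/m$.
\end{example}

Condition \eqref{A3} is typical when $p\gg m^2\log m$. If the rows $\ell_a$ of $L$ are independent and uniform on a sphere of fixed radius, then $\Ex(\ell_a^\T H\ell_a)^2\geq c\|H\|_F^2/m^2$, and the matrix Chernoff inequalities \cite{tropp} give \eqref{A3} with high probability. The condition is also stable:
\begin{equation}\label{stable}
\text{replacing $L$ by $\Lambda LA$ preserves \eqref{A3} with $16K$ in place of $K$,}
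\end{equation}
whenever $\Lambda$ is diagonal and the singular values of $\Lambda$ and $A$ lie in $[1/2,2]$. To see this, apply \eqref{A3} to $AHA^\T$.

Several ingredients have precedents. Tomasi \& Kanade \cite{tk} remove the linear ambiguity of a low rank factorization by imposing unit norms on its rows. Li, Hastie \& Church \cite{lhc} use known norms to improve estimates of inner products, and Sun \cite{sun} improves PCA by attenuating the sample diagonal, notably when the variances are equal. In our setting nothing is known about the variances. Control variates and instrumental variables are classical, and the weighted perturbation argument in Lemma \ref{pencil} is adapted from \cite{hlmk,wahl1}.

\section{Outline of the Proof}

We begin with a heuristic, taking $\tau=0$. Then $X=(FL^\T+\text{noise})S$, where $F$ is an $n\times m$ standard Gaussian matrix of factors. PCA effectively diagonalizes $L\bar\Phi L^\T$ instead of $LL^\T$, where $\bar\Phi=F^\T F/n$. The entries of $\bar\Phi-I$ have size $n^{-1/2}$ and the relative gaps have size $1/m$. This is the origin of the threshold $m^2$.

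Now regress variable $a$ on the factors. The ratio of explained to residual variance does not depend on $s_a$. Its population value is $\|\ell_a\|^2/\sigma^2$, which is {\em the same for every $a$} because $R_{aa}=1$. Its sample value is $\ell_a^\T\bar\Phi\ell_a/\sigma^2$, up to a removable bias and noise of size $n^{-1/2}$. The variation of this ratio across variables therefore reveals the sampling error $\bar\Phi-I$.

\begin{example}
Let $m=2$ and $\ell_a=\sqrt{1-\sigma^2}\,(\cos\alpha_a,\sin\alpha_a)^\T$. Then $\ell_a^\T\bar\Phi\ell_a$ is proportional to
\[
\tfrac12(\bar\Phi_{11}+\bar\Phi_{22})+\tfrac12(\bar\Phi_{11}-\bar\Phi_{22})\cos2\alpha_a+\bar\Phi_{12}\sin2\alpha_a .
\]
The entry $\bar\Phi_{12}$, which mixes the two principal components, is a Fourier coefficient of the observed ratios. It can be estimated and subtracted.
\end{example}

In general there are $p$ noisy equations for about $m^2/2$ unknowns. Under \eqref{A3} they determine each entry of $\bar\Phi$, apart from a multiple of the identity, to accuracy $m/\sqrt{pn}$. This is below $1/m$ once $n\gg m^4/p$.

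The difficulty is that neither the factors nor the loadings are observed. When $n$ is a multiple of $m$, each $\ell_a$ can be estimated only to constant relative accuracy, while we need accuracy $1/m$ in the result. We avoid the resulting bias by splitting both the variables and the samples.

\medskip\noindent{\bf The estimator.} Form seven batches $X_1,\dots,X_7$ of $N=\lfloor n/7\rfloor$ rows. Write $\sym A=(A+A^\T)/2$, and let a subscript $J$ denote restriction to the rows or coordinates in $J$.
\begin{enumerate}
\item Divide each variable, in all batches, by its root mean square in $X_1$. Choose $J\subset\{1,\dots,p\}$ by fair coin tosses. Let the columns of the $p\times m$ matrix $V$ be the leading $m$ right singular vectors of $X_2$ after its columns in $J$ have been set to zero.
\item For $r\geq3$ regress $X_r$ on $F_r=X_rV$. Let $\hat\Gamma_r=X_r^\T F_r(F_r^\T F_r)^{-1}$, let $\hat\psi_r\in\mathbb R^p$ hold the residual sums of squares divided by $N-m$, and let $\hat v_r=\diag(X_r^\T X_r)/N$. Put $\hat\sigma^2=\hat\psi_{3,1}/\hat v_{3,1}$.
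\item For symmetric $m\times m$ matrices $H$ define
\[
\cA H=\diag(\hat\Gamma_3H\hat\Gamma_4^\T)_J,\qquad \cB H=\diag(\hat\Gamma_5H\hat\Gamma_6^\T)_J .
\]
With $y=(\hat v_7-\hat\psi_7/\hat\sigma^2)_J$, solve $\cA^*\cB\hat H=\cA^*y$, where $^*$ denotes the adjoint. Put $\bar\Phi=F_7^\T F_7/N$ and $\hat\Phi=\bar\Phi-\hat H$.
\item Let $\hat W=\Diag(\hat\psi_3)^{-1/2}$ and $\hat G=\sym(\hat\Gamma_5^\T\hat W^2\hat\Gamma_6)$. Return $\hat\mu=\hat W\hat\Gamma_5w$, where $w$ is an eigenvector of $\hat\Phi\hat G$ for its $i$-th largest eigenvalue.
\end{enumerate}
If a step is undefined, return any nonzero vector.

Even after the correction, the error of $\hat\Phi$ may exceed the relative gap in operator norm. We therefore bound it entrywise and use the following weighted estimate.

\begin{lemma}\label{pencil}
Let $D=\Diag(d_j)$ have nonincreasing entries, let $0<g\leq d_i$, and suppose $|d_j-d_i|\geq g$ for $j\neq i$. Put $T=\Diag(\max(|d_j-d_i|,g)^{-1/2})$. For symmetric $E$ and $M$ let
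\[
\rho=2d_i\|M-I\|/g,\qquad\delta=\|TET\|+\rho .
\]
If $\delta\leq1/4$, then the $i$-th largest eigenvalue of $(D+E)z=\lambda Mz$ is simple and has an eigenvector with
\[
\|z-e_i\|\leq2\|T^2Ee_i\|+2\rho+8\delta^2 .
\]
\end{lemma}

For the lower bounds we construct matrices whose intermediate eigenvectors are cosines with frequencies in a Sidon set. These eigenvectors can be moved, with the leading eigenvector adjusting to restore the unit diagonal. The statistical cost of this adjustment produces the term $m^4/p$.

\section{Technical Details}

We use the following standard facts.
\begin{itemize}
\item The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ \cite{ds}.
\item If $A\succeq0$, the entrywise product satisfies $\|A\circ A'\|\leq\|A'\|\max_aA_{aa}$ (Schur). For square $T$, the eigenvalue $\lambda_j(T^\T AT)$ lies between $s_{\min}(T)^2\lambda_j(A)$ and $\|T\|^2\lambda_j(A)$ (Ostrowski). See \cite{hj}.
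\item Consider independent positive semidefinite $d\times d$ matrices of norm at most $\rho$ whose sum has mean $I/2$. The sum dominates $I/4$ with probability at least $1-de^{-1/(16\rho)}$ (matrix Chernoff, \cite{tropp}).
\end{itemize}

\begin{proof}[Proof (Lemma \ref{pencil})]
The matrix $M$ is positive definite, as $\|M-I\|\leq1/8$. For $|\lambda-d_i|\leq g/2$ put $E_\lambda=E-\lambda(M-I)$. Then $\|TE_\lambda T\|\leq\delta$ and $\|T^2E_\lambda e_i\|\leq\|T^2Ee_i\|+\rho$.

At $\lambda=d_i\pm g/2$, all diagonal entries of $T(D-\lambda I)T$ have modulus at least $1/2$. Hence $D+E-\lambda M$ has the same inertia as $D-\lambda I$ at both points. The interval between them thus contains exactly one eigenvalue $\lambda$ of the pencil, the $i$-th.

Write its eigenvector as $z=z_ie_i+z'$ with $z'\perp e_i$. For $j\neq i$ we have $(d_j-\lambda)z_j=-(E_\lambda z)_j$ and $|d_j-\lambda|\geq T_{jj}^{-2}/2$. Therefore
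\[
\tfrac12\|T^{-1}z'\|\leq\|TE_\lambda z\|\leq\delta\bigl(\sqrt g\,|z_i|+\|T^{-1}z'\|\bigr),
\]
so $\|T^{-1}z'\|\leq4\delta\sqrt g\,|z_i|$ and we may take $z_i=1$. Finally,
\[
\tfrac12\|z'\|\leq\|T^2E_\lambda z\|\leq\|T^2Ee_i\|+\rho+g^{-1/2}\delta\|T^{-1}z'\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{net}
Let $\cN$ be a centred Gaussian linear map between Euclidean spaces, with domain of dimension $d$. Suppose $\Ex\|\cN h\|^2\leq a^2$ and $\Var\langle v,\cN h\rangle\leq b^2$ for all unit $h,v$. Then $\|\cN\|\leq2a+6b\sqrt d$ with probability at least $1-e^{-2d}$.
\end{lemma}

\begin{proof}
Gaussian concentration gives $\Prob[\|\cN h\|>a+3b\sqrt d]\leq e^{-9d/2}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points.
\end{proof}

Until Theorem \ref{upper} is proved we assume its hypotheses. Constants $c,C$ and those in $O(\cdot)$ depend on $K$ but not on $C_0$, which is chosen last. Put $U=LB^{-1/2}$ and
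\[
\epsilon=\frac{m}{\sqrt{pN}},\qquad\omega=\frac mp+m\tau .
\]
The hypotheses give
\begin{equation}\label{small}
\sqrt{m/N}+m\epsilon+m\omega+(m\epsilon\log m)^2\leq Cq/\sqrt{C_0}.
\end{equation}
Also $m\geq\log p$ is large when $C_0$ is large. In particular $0\preceq\sigma^2I+\Theta\preceq2I$, $\|\ell_a\|\leq1$, and $1-\sigma^2\geq1/(2K)$. The rows $u_a$ of $U$ satisfy $\|u_a\|^2\leq Km/p$.

We call an event {\em likely} if its probability is at least $0.999$, given the data on which we have conditioned. Fewer than one hundred such events occur below, and we work on their intersection.

The output of the estimator depends on $V$ only through its range. Indeed, replacing $V$ by $VA$ replaces $\hat\Gamma_r$, $\hat\Phi$, $\hat G$, $w$ by $\hat\Gamma_rA^{-\T}$, $A^\T\hat\Phi A$, $A^{-1}\hat GA^{-\T}$, $A^\T w$. We may thus choose a convenient basis. Let $x\sim\mathrm N(0,SRS)$ be a fresh observation, where $S$ now denotes the scales after Step 1. With $f=V^\T x$, Gaussian regression gives
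\[
x=\Gamma f+e,\qquad f\sim\mathrm N(0,\Phi),\qquad e\sim\mathrm N(0,\Psi),
\]
with $e$ independent of $f$. Put $\psi=\diag\Psi$ and $\cL H=\diag(\Gamma H\Gamma^\T)_J$.

\begin{lemma}\label{reduction}
It is likely that after Step 1 all $s_a$ lie in $[1/2,2]$ and, in a suitable basis of the range of $V$, the following hold.
\begin{enumerate}
\item[(i)] $\Gamma=S(L+\Omega)$, where $\|\Omega\|\leq C\sqrt{m/p}$, $\|\Omega_J\|\leq\tau$, and the rows of $\Omega$ have norm at most $C\omega$.
\item[(ii)] $\|\Phi-I\|\leq Cm/p$, $\|\Psi\|\leq C$, and $\psi_a=s_a^2\sigma^2(1+O(\omega))$ for all $a$.
\item[(iii)] For symmetric $H$, $\|\cL H\|\geq cm^{-1/2}\|\Gamma H\|_F$ and $\|\Gamma H\|_F\geq c\sqrt{p/m}\,\|H\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $s_a$ is likely because $N/\log p$ is large. By \eqref{A1} and \eqref{A3},
\[
(\ell_a^\T H\ell_a)^2\leq\|H\|_F^2\leq C(m^2/p)\|\diag(LHL^\T)\|^2 .
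\]
Apply the matrix Chernoff inequality to these quadratic forms in $H$, and also to the matrices $u_au_a^\T$. As $p\geq C_0m^2\log m$, it is likely that
\begin{equation}\label{halves}
\|\diag(LHL^\T)_J\|\geq\tfrac12\|\diag(LHL^\T)\|\ \text{ for all }H,\qquad U_{J^c}^\T U_{J^c}\succeq I/4 .
\end{equation}

Let $X'$ consist of the columns of $X_2$ in $J^c$, and let $P$ project $\mathbb R^{J^c}$ onto the orthogonal complement of the range of $(SU)_{J^c}$. The covariance of a row of $X'$ has $m$-th eigenvalue at least $b_m/16$, and that of a row of $X'P$ has norm at most $8$. So it is likely that the $m$-th singular value of $X'$ is at least $c\sqrt{Np/m}$, that $\|X'P\|\leq C(\sqrt N+\sqrt p)$, and that all columns of $X'$ have norm at most $4\sqrt N$.

The singular value decomposition gives $V_{J^c}=X'^\T Q$ with $\|Q\|\leq C\sqrt{m/(Np)}$. Hence $\|PV_{J^c}\|\leq1/2$, and the rows of $V$ have norm at most $C\sqrt{m/p}$. With \eqref{halves} this yields
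\begin{equation}\label{angle}
\|U^\T z\|\geq\|z\|/16\qquad\text{for all $z$ in the range of }SV .
\end{equation}
In particular $V^\T\Sigma V\succeq c(p/m)I$. The matrix $Z=SV(V^\T\Sigma V)^{-1/2}$ therefore has norm at most $C\sqrt{m/p}$ and rows of norm at most $Cm/p$. Moreover $Z_J=0$ and $Z^\T RZ=I$.

Put $A=L^\T Z$. Then $A^\T A=I-Z^\T(\sigma^2I+\Theta)Z$ is within $Cm/p$ of $I$. In the basis $S^{-1}ZA^\T$ we have
\[
\Phi=AA^\T,\qquad\Gamma=SRZA^{-1}=S(L+\Omega),\qquad\Omega=(\sigma^2I+\Theta)ZA^{-1}.
\]
This proves (i) and the bound on $\Phi$. The formula for $\psi_a$ follows from $\Psi=\Sigma-\Gamma\Phi\Gamma^\T$ and $\|\ell_a\|^2=1-\sigma^2-\Theta_{aa}$.

For a unit vector $v$, \eqref{angle} provides $z$ in the range of $SV$ with $U^\T(v-z)=0$ and $\|z\|\leq16$. Since $z^\T S^{-1}x$ is a function of $f$,
\[
v^\T S^{-1}\Psi S^{-1}v\leq(v-z)^\T R(v-z)\leq2\cdot17^2 .
\]
This completes (ii).

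For (iii), replacing $L$ by $L+\Omega$ changes $\diag(LHL^\T)_J$ by at most $3\tau\|H\|_F$ in norm. This is negligible against the lower bound $c(\sqrt p/m)\|H\|_F$ from \eqref{halves}. Also $\|\Omega H\|_F\leq\|LH\|_F/2$. Now use \eqref{A1} and \eqref{A3}.
\end{proof}

We condition on such an outcome of Step 1, and on $F_3,\dots,F_6$, for which $F_r^\T F_r\succeq(N/8)I$ is likely. The errors $\Xi_r=\hat\Gamma_r-\Gamma$, $3\leq r\leq6$, are then independent centred Gaussian matrices with covariance $\Psi\otimes(F_r^\T F_r)^{-1}$. Thus
\begin{equation}\label{gauss}
\Var\langle\Xi_r,A\rangle\leq C\|A\|_F^2/N\qquad\text{for every fixed }A .
\end{equation}
It is likely that $\|\Xi_r\|\leq C\sqrt{p/N}$ and, since $m\geq\log p$, that all rows of $\Xi_r$ have norm at most $C\sqrt{m/N}$. Each $M\in\{\Gamma,\hat\Gamma_3,\dots,\hat\Gamma_6\}$ then has rows of norm at most $5$ and satisfies $\|MH\|_F\leq2\|\Gamma H\|_F$ for all $H$.

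\begin{lemma}\label{correction}
On an intersection $\cG$ of likely events, Step 3 has a unique solution and $\hat\Phi=tI+\Delta_0+\Delta_1$, where
\[
t\in[1/2,2],\qquad\|\Delta_0\|\leq C\omega,\qquad\Ex[1_{\cG}(\Delta_1)_{jl}^2]\leq C\epsilon^2\quad(j,l\leq m).
\]
\end{lemma}

\begin{proof}
Both $\cA-\cL$ and $\cB-\cL$ are sums of two maps of the form $\cN H=\diag(\Xi HM^\T)_J$. The pairs $(\Xi,M)$ are $(\Xi_3,\hat\Gamma_4)$, $(\Xi_4,\Gamma)$ for the first, and $(\Xi_5,\hat\Gamma_6)$, $(\Xi_6,\Gamma)$ for the second. Given $M$, each map is centred Gaussian. Extending $\alpha\in\mathbb R^J$ by zeros, we have
\[
\langle\alpha,\cN H\rangle=\langle\Xi,\Diag(\alpha)MH\rangle,\qquad\cN^*\alpha=\sym(\Xi^\T\Diag(\alpha)M).
\]
For $M$ with the bounds above, \eqref{gauss} gives
\begin{equation}\label{three}
\begin{gathered}
\Var\langle\alpha,\cN H\rangle\leq C\|\alpha\|^2\|H\|^2/N,\qquad
\Ex\|\cN H\|^2\leq C\|\Gamma H\|_F^2/N,\\
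\Ex\|\cN^*\alpha\|_F^2\leq Cm\|\alpha\|^2/N .
\end{gathered}
\end{equation}

{\em The instruments.} Equip the symmetric matrices with the Euclidean norm $\|\cL H\|$. By \eqref{three} and Lemma \ref{reduction}(iii), Lemma \ref{net} applies with $a=C\sqrt{m/N}$, $b=C\epsilon$ and $d\leq m^2$. By \eqref{small} it is likely that $\|\cA H-\cL H\|\leq\|\cL H\|/2$ for all $H$.

Let $\Pi$ be the orthogonal projection onto the range of $\cA$. Then $\|\Pi\cL H\|\geq\|\cL H\|/2$, so $\Pi\cL$ is a bijection onto that range. From now on we use the Frobenius norm on symmetric matrices. The map $\cK=(\Pi\cL)^{-1}\Pi$ satisfies
\[
\cK\cL=\Id,\qquad\|\cK\|\leq Cm/\sqrt p .
\]
With $\cQ=\cK(\cB-\cL)$, the equation of Step 3 is equivalent to $(\Id+\cQ)\hat H=\cK y$.

{\em The design.} Condition on batches 3 and 4, which fixes $\cK$. For $\|A\|_F=1$, \eqref{three} gives
\begin{equation}\label{Q}
\Ex\|\cQ^*A\|_F^2\leq Cm\epsilon^2,\qquad\Ex\langle A,\cQ I\rangle^2\leq C\epsilon^2,
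\end{equation}
where the expectations are restricted to the event that $\hat\Gamma_6$ has the bounds above. Lemma \ref{net} applies to each of the two parts of $\cQ$ with $b=C\epsilon$ and $a=mb$. Together with Markov's inequality and \eqref{small}, this makes it likely that $\|\cQ\|\leq1/2$ and $\|\cQ I\|_F\leq1$. In particular $\hat H$ is unique.

{\em The response.} For $a\in J$ we have $(\cL I)_a=s_a^2(1-\sigma^2+O(\tau))$. Since $\psi_a=s_a^2-(\cL\Phi)_a$,
\begin{equation}\label{flat}
\psi_J=\cL\bigl((1-\sigma^2)^{-1}I-\Phi\bigr)+\zeta,\qquad\|\zeta\|\leq C\tau\sqrt p .
\end{equation}
This identity is where the unit diagonal and the flat floor give the gain.

Put $\kappa=1/\hat\sigma^2-1$ and $t=\kappa\sigma^2/(1-\sigma^2)$. It is likely that $|\hat\sigma^2-\sigma^2|\leq C(N^{-1/2}+\omega)$, and then $|\kappa|\leq C$ and $|t-1|\leq Cm^{-1/2}$. Let $\cG$ be the intersection of the likely events so far. It does not involve batch 7.

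The vectors $\hat v_7-\diag(\Gamma\bar\Phi\Gamma^\T)-\psi$ and $\hat\psi_7-\psi$ are centred, with covariances
\[
\bigl(4(\Gamma\Phi\Gamma^\T)\circ\Psi+2\Psi\circ\Psi\bigr)/N\qquad\text{and}\qquad2\Psi\circ\Psi/(N-m).
\]
By Schur's inequality both have norm at most $C/N$. So \eqref{flat} gives
\[
y=\cL(\bar\Phi-\Phi_*)-\kappa\zeta+\xi,\qquad\Phi_*=tI+\kappa(I-\Phi),
\]
where, given the first six batches, $\xi$ is centred with covariance of norm at most $C/N$. With $\cM=\cQ(\Id+\cQ)^{-1}$ we obtain $\hat\Phi=tI+\Delta_0+\Delta_1$, where
\begin{align*}
\Delta_0&=\kappa(I-\Phi)+\kappa(\Id+\cQ)^{-1}\cK\zeta,\\
\Delta_1&=\cM(\bar\Phi-\Phi)-(\Id+\cQ)^{-1}\cK\xi+(1+\kappa)\cM(\Phi-I)+(1-t)\cM I .
\end{align*}
The bounds on $\Phi$, $\cK$ and $\zeta$ give $\|\Delta_0\|\leq C\omega$.

Pair the four terms of $\Delta_1$ with a fixed symmetric $A$, $\|A\|_F=1$, and take second moments on $\cG$. We use \eqref{Q} and $\|\cM^*A\|_F\leq2\|\cQ^*A\|_F$. Integrating first over batch 7, the first term contributes at most $Cm\epsilon^2/N$ and the second at most $C\|\cK\|^2/N\leq C\epsilon^2$. The third contributes at most $Cm\epsilon^2\|\Phi-I\|_F^2\leq C\epsilon^2m^4/p^2$. For the fourth, $\cM=\cQ-\cM\cQ$ gives
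\[
|\langle A,\cM I\rangle|\leq|\langle A,\cQ I\rangle|+2\|\cQ^*A\|_F .
\]
The right side has second moment at most $Cm\epsilon^2$, and $(1-t)^2\leq C/m$. All four contributions are thus at most $C\epsilon^2$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{upper})]
We first examine the weights in Step 4. Each $\pi_a=\psi_a/\hat\psi_{3,a}$ has the law of $(N-m)/\chi^2_{N-m}$. Let $\bar\pi$ be their common mean. The $\pi_a$ are values of one function at standard Gaussian vectors with cross-covariances $\varrho_{ab}I$, where $\varrho$ is the correlation matrix of $\Psi$. Its Hermite expansion gives
\[
\Cov(\pi)=\sum_{l\geq1}c_l\,\varrho^{\circ l},\qquad c_l\geq0,\qquad\sum_lc_l=\Var\pi_1\leq C/N .
\]
Schur's inequality gives $\|\varrho^{\circ l}\|\leq\|\varrho\|\leq C$. Therefore
\[
\Ex\Bigl\|\sum_a(\pi_a-\bar\pi)u_au_a^\T\Bigr\|_F^2\leq\frac CN\sum_a\|u_a\|^4\leq C\epsilon^2 .
\]
The diagonal matrix $Y=\sigma\bar\pi^{-1/2}\hat WS$ has $Y_{aa}^2=(\pi_a/\bar\pi)(1+O(\omega))$. By the last display and chi-square concentration, it is likely that
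\[
\|U^\T Y^2U-I\|\leq C(\epsilon+\omega),\qquad\|Y-I\|\leq C(\sqrt{m/N}+\omega).
\]

Put $U_0=U+\Omega B^{-1/2}$ and $U_r=U_0+S^{-1}\Xi_rB^{-1/2}$. Then $\|U_0-U\|\leq C\omega$ and $\|U_r-U_0\|\leq C\sqrt{m/N}$. Up to positive scalar factors,
\[
\hat W\hat\Gamma_r=YU_rB^{1/2},\qquad\hat G=B^{1/2}GB^{1/2},\quad\text{where }G=\sym(U_5^\T Y^2U_6).
\]
The $m\times m$ matrices $(U_5-U_0)^\T Y^2U_6$ and $U_0^\T Y^2(U_6-U_0)$ are conditionally centred Gaussian. By \eqref{gauss}, their bilinear forms at unit vectors have variance at most $Cm/(pN)$. By Lemma \ref{net} it is likely that both have norm at most $C\epsilon$. Hence $\|G-I\|\leq C(\epsilon+\omega)$.

The substitution $z=GB^{1/2}w$ turns the eigenproblem of Step 4, up to a positive factor, into
\[
(B+E)z=\lambda G^{-1}z,\qquad E=B^{1/2}(\Delta_0+\Delta_1)B^{1/2}/t .
\]
Apply Lemma \ref{pencil} with $D=B$ and $g=b_i/(Km)$, so that $\rho\leq Cm(\epsilon+\omega)$. By \eqref{A2} and $b_j\leq b_i+|b_j-b_i|$,
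\[
\max(b_i,b_j)\,T_{jj}^2\leq Cm/\max(|j-i|,1).
\]
The part of $E$ due to $\Delta_0$ therefore contributes at most $Cm\omega$ to each of $\|TET\|$ and $\|T^2Ee_i\|$. For the part $E_1$ due to $\Delta_1$, Lemma \ref{correction} gives
\[
\Ex[1_\cG\|TE_1T\|_F^2]\leq C(m\epsilon\log m)^2,\qquad\Ex[1_\cG\|T^2E_1e_i\|^2]\leq C(m\epsilon)^2 .
\]
By Markov's inequality and \eqref{small}, it is likely that $\delta\leq1/4$ and
\[
\|z-e_i\|\leq C\bigl(m\epsilon+m\omega+(m\epsilon\log m)^2\bigr).
\]

The output is proportional to $YU_5G^{-1}z$, which is thus within $Cq/\sqrt{C_0}$ of $Ue_i$. Finally, $Ue_i$ is the $i$-th eigenvector of $R-\Theta$, with spectral gap at least $g\geq1$. Corollary 1 of \cite{yws} bounds $\sin\angle(Ue_i,\mu_i)$ by $2\|\Theta\|/g\leq2\tau$. Choosing $C_0$ large completes the proof.
\end{proof}

We turn to Theorem \ref{lower}. From here on, constants are absolute. Let $k=p/4$ and index the variables by $a=(t,u,u')\in\mathbb Z_k\times\{\pm1\}^2$. The construction of Erd\H os and Tur\'an \cite{et} gives integers $h_2,\dots,h_m\in[4m^2,8m^2)$ whose sums $h_j+h_l$, $j\leq l$, are distinct. Explicitly, take a prime $r\in[m,2m]$ and $h_{j+1}=4m^2+2rj+(j^2\bmod r)$. For $2\leq j\leq m$ define
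\[
W_{aj}=\sqrt{2/p}\,\cos(2\pi h_jt/k),\qquad b_j=(2m-j)g,\qquad g=\frac{p}{32m^2},
\]
and put $B_0=\Diag(b_2,\dots,b_m)$.

Call a $p\times(m-1)$ matrix $W'$ {\em admissible} if its columns are orthonormal, its entries are at most $2/\sqrt p$ in modulus and do not depend on $u$, and
\begin{equation}\label{adm}
\min_{s\in\mathbb R}\|\diag(W'AW'^\T)-s\mathbf 1\|\geq\frac{\|A\|_F}{2\sqrt p}\qquad\text{for all symmetric }A .
\end{equation}
For such $W'$ the rows $M_a$ of $M=W'B_0^{1/2}$ satisfy $\|M_a\|^2\leq1/4$. Define
\[
\nu_a=u\sqrt{1/2-\|M_a\|^2},\qquad L(W')=[\nu,M],\qquad R(W')=L(W')L(W')^\T+I/2 .
\]

\begin{lemma}\label{construction}
The matrix $W$ is admissible, even with $\sqrt{2p}$ in place of $2\sqrt p$ in \eqref{adm}. For admissible $W'$ and $2\leq i\leq m$, the matrix $R(W')$ lies in $\cC_i(0)$. Its spectrum does not depend on $W'$, and its $i$-th eigenvector is the column of $W'$ with index $i$.
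\end{lemma}

\begin{proof}
Cosines with distinct integer frequencies in $[0,k/2)$ are orthogonal, and
\[
(WAW^\T)_{aa}=\frac1p\sum_{j,l}A_{jl}\left(\cos\frac{2\pi(h_j+h_l)t}{k}+\cos\frac{2\pi(h_j-h_l)t}{k}\right).
\]
The sums lie in $[8m^2,k/2)$ and the differences in $(-4m^2,4m^2)$. The sum frequencies alone contribute squared norm $(\sum_jA_{jj}^2+4\sum_{j<l}A_{jl}^2)/(2p)$. This proves the first claim.

By construction $R(W')$ has unit diagonal. The vector $\nu$ is odd in $u$, so it is orthogonal to the columns of $M$, and $b_1=\|\nu\|^2=p/2-\tr B_0\geq p/4$. The claims on the eigenpairs follow, as do \eqref{A1} and \eqref{A2}.

For \eqref{A3}, write $L=L(W')$ and $H=\alpha I+\left(\begin{smallmatrix}0&h^\T\\h&A\end{smallmatrix}\right)$. Then
\[
\ell_a^\T H\ell_a=\alpha/2+M_a^\T AM_a+2\nu_aM_a^\T h .
\]
Let $\eta$ be the norm of this vector. Its odd part in $u$ gives $\|h\|\leq C\eta\sqrt{m/p}$. Its even part and \eqref{adm} give $\|A\|_F\leq C\eta m/\sqrt p$. Its mean $\alpha/2+\tr(B_0A)/p$ is at most $\eta/\sqrt p$ in modulus, so $|\alpha|\leq C\eta\sqrt{m/p}$. Hence
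\[
\|LH\|_F\leq|\alpha|\|L\|_F+2\|L\|\|h\|+\|M\|\|A\|_F\leq C\sqrt m\,\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof (Theorem \ref{lower})]
Let $\phi=\arcsin(4q)$. The sine of the angle is a metric on lines. If an estimator is $q$-accurate under two laws whose targets are more than $2q$ apart, the laws of $X$ have total variation distance at least $0.8$. By Pinsker's inequality, the Kullback--Leibler divergence per observation is then at least $1/n$. We bound divergences by passing to the joint law of an observation and its latent factors, which cannot decrease them.

\smallskip
(a) Let $O$ rotate the coordinates $i$ and $i+1$ by $\phi$. Then $W'=WO$ is admissible, and the targets under $R(W)$ and $R(W')$ are $4q$ apart. The matrix $OB_0O^\T-B_0$ is supported on a $2\times2$ block and has norm $4qg$. Thus
\begin{equation}\label{rows}
|\nu'_a-\nu_a|\leq\bigl|\|M'_a\|^2-\|M_a\|^2\bigr|\leq16qg/p=q/(2m^2).
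\end{equation}
Under $R(W)$ write $x=\nu f_1+Wf+e$, with independent $f_1\sim\mathrm N(0,1)$, $f\sim\mathrm N(0,B_0)$ and $e\sim\mathrm N(0,I/2)$. Passing to $R(W')$ replaces $\nu$ by $\nu'$ and $B_0$ by $OB_0O^\T$. The divergence is at most
\begin{equation}\label{kl}
\frac{g^2\sin^2\phi}{2b_ib_{i+1}}+\|\nu'-\nu\|^2\leq\frac{8q^2}{m^2}+\frac{q^2p}{4m^4}\leq\frac{q^2p}{m^4}.
\end{equation}
Hence $n\geq m^4/(pq^2)$.

Next, the Varshamov--Gilbert bound provides at least $e^{k/8}$ vectors $\chi\in\{\pm1\}^k$ at mutual Hamming distance at least $k/4$. Put $z_\chi=(u'\chi_t/\sqrt p)_a$, a unit vector orthogonal to the columns of $W$. Obtain $W_\chi$ from $W$ by replacing the column $w_i$ with $\cos\phi\,w_i+\sin\phi\,z_\chi$. The change $d$ in this column has $\|d\|\leq\phi$ and $\|d\|_\infty\leq2\phi/\sqrt p$. Since
\[
\diag(W_\chi AW_\chi^\T-WAW^\T)=d\circ\bigl((W+W_\chi)Ae_i\bigr)
\]
has norm at most $4\phi\|A\|_F/\sqrt p$, each $W_\chi$ is admissible for small $q$.

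For $\chi\neq\chi'$ we have $\langle z_\chi,z_{\chi'}\rangle\leq1/2$, so the targets are at least $\sin\phi/\sqrt2>2q$ apart. The map $M_a\mapsto\nu_a$ is $1$-Lipschitz on the ball of radius $1/2$. The divergence from $R(W_\chi)$ to $R(W)$ is therefore at most
\[
\|L(W_\chi)-L(W)\|_F^2\leq2b_i\phi^2\leq\phi^2p/(8m).
\]
Fano's inequality gives $0.9\,k/8\leq n\phi^2p/(8m)+\log2$, so $n\geq cm/q^2$.

\smallskip
(b) Perform the same rotation but leave $\nu$ unchanged. That is, let
\[
L_1=[\nu,WOB_0^{1/2}],\qquad\Sigma_1=L_1L_1^\T+I/2=SR'S,
\]
where $R'$ is the correlation matrix of $\Sigma_1$. Only the first term of \eqref{kl} remains, so the divergence from $\Sigma_1$ to $R(W)$ is at most $8q^2/m^2$.

By \eqref{rows}, $\|S^2-I\|\leq q/(2m^2)$. Hence $R'$ has the form \eqref{model} with $\Theta=(S^{-2}-I)/2$, $\|\Theta\|\leq\tau$, and loadings $S^{-1}L_1Q$ for a suitable orthogonal $Q$. By Ostrowski's theorem the $b_j$ change by factors $1+O(q/m^2)$, so \eqref{A1} and \eqref{A2} persist. Condition \eqref{A3} follows from \eqref{stable}. Thus $R'\in\cC_i(\tau)$.

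The $i$-th eigenvector of $R'$ is $Sz$, where $z$ is the $i$-th eigenvector of the pencil $\Sigma_1z=\lambda S^2z$. Apply Lemma \ref{pencil} in an eigenbasis of $\Sigma_1$, with $E=0$ and $\rho\leq4q/m$. It shows that $Sz$ is within $Cq/m$ of $WOe_i$. The two targets are at least $4q-Cq/m>2q$ apart, and so $n\geq m^2/(8q^2)$.

\smallskip
(c) Take $R=R(W)$. By scale invariance we may take $S=I$. Let $\hat D$ be the diagonal part of $\hat\Sigma=X^\T X/n$, and let $\hat\lambda_j$ be the eigenvalues of $\hat R=\hat D^{-1/2}\hat\Sigma\hat D^{-1/2}$. Since $n\geq Cm\geq C\log p$, the Gaussian singular value bounds give an event $\cG$ of probability at least $0.99$ on which
\[
\|\hat D-I\|\leq0.01,\quad \mu_j^\T\hat\Sigma\mu_j\leq2\lambda_j\ \ (j\leq m),\quad cp/m\leq\hat\lambda_m\leq\hat\lambda_2\leq Cp/m .
\]
For the last inequality, subtract from $X$ the rank one term due to $\nu$. On $\cG$ the relative gaps $\gamma_i=1-\hat\lambda_{i+1}/\hat\lambda_i$ satisfy
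\begin{equation}\label{gaps}
\sum_{i=2}^{m-1}\gamma_i\leq\log(\hat\lambda_2/\hat\lambda_m)\leq C .
\end{equation}

Suppose that correlation PCA is $q$-accurate for both $i$ and $j=i+1$. Put $s=0.1/\sqrt n$ and $X'=X(I+s\mu_i\mu_j^\T)$, and mark quantities computed from $X'$ with a prime. The divergence between the laws of $X'$ and $X$ is $ns^2\lambda_i/(2\lambda_j)\leq0.01$, so their total variation distance is below $0.1$.

Let $v$ be the $i$-th unit eigenvector of $\hat R$ and $v'$ the $j$-th unit eigenvector of $\hat R'$. With probability at least $1/2$, the event $\cG$ holds and
\[
\sin\angle(v,\mu_i)\leq q,\qquad\sin\angle(v',\mu_j)\leq q .
\]
We work on this event, where $|\langle v,v'\rangle|\leq2q$.

We have $\hat R'=A^\T\hat RA$ with $A=\hat D^{1/2}(I+s\mu_i\mu_j^\T)\hat D'^{-1/2}$. Comparing the column norms of $X$ and $X'$ gives $\|\hat D'^{1/2}-\hat D^{1/2}\|\leq s\|\mu_j\|_\infty\sqrt{2\lambda_i}\leq s/\sqrt m$. Hence
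\[
\|A-I-s\mu_i\mu_j^\T\|\leq0.1s,\qquad\|A^{-1}-I+s\mu_i\mu_j^\T\|\leq0.1s .
\]
By Ostrowski's theorem, $\vartheta=\hat\lambda'_j/\hat\lambda_i$ satisfies $\vartheta\leq1+3s$ and $|1-\vartheta|\leq\gamma_i+3s$. The two eigenvalue equations give $v^\T Av'=\vartheta\,v'^\T A^{-1}v$. Inserting the expansions of $A$ and $A^{-1}$, we find
\[
2q(\gamma_i+3s)\geq|1-\vartheta|\,|\langle v,v'\rangle|\geq s\bigl(1-q^2-0.1-\vartheta(q^2+0.1)\bigr)\geq s/2 .
\]
For $q\leq1/24$ this forces $\gamma_i\geq s/(8q)$. Thus $\Ex[1_\cG\gamma_i]\geq s/(16q)$.

By \eqref{gaps}, at most $Cq\sqrt n$ pairs $(i,i+1)$ can have both members $q$-accurate. If $n\leq cm^2/q^2$, this number is at most $m/10$. The set $\{2,\dots,m\}$ contains $\lfloor(m-1)/2\rfloor$ disjoint pairs of neighbours, so at least $m/3$ of them contain an index for which correlation PCA is not $q$-accurate.
\end{proof}

\end{document}
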